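\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{prb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}

\title{Shared Linear Quadratic Control with Bounded Harm:\\ The Exact Limit of Learning to Assist an Unknown Linear Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We determine how much an autonomy system can help an unknown human operator when it must limit the harm it can do. The two inputs add in a continuous-time linear plant with a known input matrix of full column rank and Brownian noise of known nonsingular covariance. The operator is a linear time-invariant feedback, with no bound on order, gain or delay. An assistant is \emph{$\rho$-safe} if, for every stabilizing operator and every horizon, the expected cost of the state and of the operator's effort is at most $\rho$ times its unassisted value. There are two main results. First, no $\rho$-safe assistant, however nonlinear or adaptive, brings the long-run total cost with a stabilizing operator below the value of an explicit mixed $H_2/H_\infty$ program. Second, for every $\rho>1$, one learning assistant is $\rho$-safe and attains that value for all stabilizing operators at once. It needs neither the state matrix nor a bound on it, and it injects no probing noise. If the state matrix is known, $\rho=1$ is also attained. For a single input, the best harmless assistant corrects optimally the disturbance that enters through the actuator and ignores the rest. Unless this is already the unconstrained optimum, tolerating a small relative harm $\epsilon$ buys a further gain of order $\sqrt{\epsilon}$. If the guarantee must also cover nonlinear operators, no stabilizing linear operator can be helped in the long run at any finite $\rho$.
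\end{abstract}

\section{Introduction}

We study what a parallel autonomy system can promise to an operator whose behavior it does not know. Such a system adds a correction to the command of a driver, a pilot or the wearer of an exoskeleton. It should learn to help the person it serves, and it should not leave anyone much worse off than they would have been alone. The second requirement is difficult because the operator reacts to the correction, so the unassisted cost is never observed while assistance is on.

In \cite{Dragan}, assistance is described as a blend of human and machine commands. In \cite{sLQR}, Abu-Khalaf, Karaman and Rus introduce the shared linear quadratic regulator (sLQR). It learns the optimal correction from the input matrix and measured signals, without the state matrix, the human's observation matrix or the human's gain. That analysis takes the human to be a static gain, whereas people have lags, delays and memory. Recent work estimates a boundedly rational human online \cite{Trejo}, or uses barrier functions to limit drift from an unassisted baseline \cite{Uzun}.

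The closest structural results are in retrofit control \cite{Ishizaki,Sasahara}, which characterizes the linear add-on controllers that preserve stability for every admissible environment of a known subsystem. Feeding forward a reconstructed disturbance is a classical way to preserve stability \cite{Youla,SLS}, and it is used for learning in \cite{Agarwal,Furieri}. Multiplicative guarantees against a baseline appear in conservative bandits \cite{Wu}, where they do not change the attainable long-run reward. They also appear in anytime-competitive reinforcement learning \cite{Yang}, which uses known bounds on how perturbations propagate under the baseline.

In this paper, we keep the architecture and the running cost of \cite{sLQR}, add process noise, and allow any linear time-invariant operator. We show that a bound on harm can have a permanent price, and we compute that price for each operator. The assistant reshapes the disturbance that the operator faces. Limiting harm to a factor $\rho$ turns out to cost exactly as much as limiting the $H_\infty$ norm of this reshaping to $\sqrt\rho$. The lower bound holds even if the assistant knows the plant. For $\rho>1$, the matching assistant does not know the state matrix, and its guarantee holds from time zero with no additive term. To our knowledge, neither result was known.

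Section~\ref{S:form} formulates the problem. Section~\ref{S:gaps} explains why existing designs do not solve it. Section~\ref{S:limit} proves and evaluates the lower bound, and Section~\ref{S:alg} attains it. Section~\ref{S:ex} treats car-following, and Section~\ref{S:con} concludes.

\subsection{Notation}

The Euclidean or Frobenius norm is $|\cdot|$. The $L^2$ norm on an interval $\mathcal I$ is $\|\cdot\|_{\mathcal I}$, and the subscript is omitted for $[0,\infty)$. Kernels vanish at negative times unless stated otherwise. Convolution is written $*$, and $(F*dv)(t)=\int_0^tF(t-s)\,dv(s)$. The Laplace transform of $F$ is $\hat F$. The essential supremum of its largest singular value on the imaginary axis is $\|\hat F\|_\infty$. A superscript $*$ denotes conjugate transposition. Causality and Plancherel's theorem give
\begin{equation}\label{E:causal}
\|F*G\|_{[0,r]}\le\|F\|_{[0,r]}\,\|\hat G\|_\infty ,
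\end{equation}
also when $G$ contains an impulse at zero. We use the standard fact that a linear Volterra convolution equation of the second kind has a causal solution operator that is bounded on each $L^2[0,r]$ \cite{GLS}. The letter $c$ denotes positive constants that may change between uses.

\section{Problem Formulation}\label{S:form}

The plant is
\begin{equation}\label{E:plant}
dx=\big(Ax+B(u_h+u_a)\big)dt+dw,\qquad x(0)=0,
\end{equation}
where $x\in\R^n$, $B\in\R^{n\times m}$ has full column rank, and $w$ is a standard Brownian motion for a filtration $(\mathcal F_t)$. Any known nonsingular noise covariance reduces to this case by a change of coordinates. The operator applies $u_h$ and the autonomy system applies $u_a$. The weights $Q,M,R$ below are positive definite.

\begin{defn}
An \emph{operator} is a law $u_h=\mu*x$, where $\mu$ is an $m\times n$ matrix of locally finite signed measures on $[0,\infty)$.
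\end{defn}

This includes the static law $u_h=K_hC_hx$ of \cite{sLQR}. It also includes every proper finite-dimensional controller acting on any output $C_hx$, with or without delays.

The operator faces the disturbance
\[
v(t)=w(t)+\int_0^tBu_a\,ds .
\]
Let $\dot X=AX+B\mu*X$ with $X(0)=\I$, and let $Y=\mu*X$. Then $x=X*dv$ and $u_h=Y*dv$, so
\[
\zeta:=\begin{bmatrix}Q^{1/2}x\\M^{1/2}u_h\end{bmatrix}=H*dv,
\qquad H:=\begin{bmatrix}Q^{1/2}X\\M^{1/2}Y\end{bmatrix}.
\]
The kernel $H$ is locally of bounded variation. The operator is \emph{stabilizing} if $H$ decays exponentially. The \emph{operator's cost} and the \emph{total cost} are
\[
C_T=\E\|\zeta\|^2_{[0,T]},\qquad J_T=C_T+\E\|R^{1/2}u_a\|^2_{[0,T]} .
\]
Without assistance both equal
\begin{equation}\label{E:base}
C_T^0=\int_0^T\|H\|^2_{[0,T-\tau]}\,d\tau .
\end{equation}

\begin{defn}\label{D:assist}
An \emph{assistant} for a given plant assigns to each operator a progressively measurable $u_a$ with $\E\|u_a\|_{[0,T]}^2<\infty$ for all $T$. Two operators that apply the same law before time $T$ must receive the same $u_a$ before time $T$. For $\rho\ge1$, the assistant is \emph{$\rho$-safe} if
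\begin{equation}\label{E:safe}
C_T\le\rho\,C_T^0
\end{equation}
for every $T$ and every stabilizing operator.
\end{defn}

Every well-posed causal law based on $x$ and $u_h$, with finite expected energy on bounded intervals, is an assistant. It may be nonlinear, adaptive or randomized. We call a $1$-safe assistant \emph{harmless}. Harm is measured on what the operator experiences, while the objective also charges for intervention.

\begin{prb}\label{P:limit}
\emph{Limit of Assistance}: For each stabilizing operator, find the least long-run total cost that a $\rho$-safe assistant can achieve.
\end{prb}

\begin{prb}\label{P:learn}
\emph{Safe Learning}: Achieve that cost for all stabilizing operators with one assistant, which measures $x$ and $u_h$ and knows neither $A$ nor $\mu$.
\end{prb}

Both answers involve one convex program. For a kernel $U\in L^2([0,\infty);\R^{m\times n})$, put
\begin{align}
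\Theta_U&=\I+B\hat U,\nonumber\\
\J(H,U)&=\|H+H*BU\|^2+\|R^{1/2}U\|^2,\nonumber\\
V_\rho(H)&=\min\big\{\J(H,U):\ \|\Theta_U\|_\infty^2\le\rho\big\}.\label{E:V}
\end{align}
Here $\J$ is the long-run total cost of $u_a=U*dw$, and $\Theta_U$ is the transfer function from $dw$ to $dv$. The feasible set is closed and convex and contains $0$. For a stabilizing operator, $\J$ is continuous and strongly convex in $U$, so the minimizer exists and is unique.

Let $U^\star$ and $V_\infty$ be the unconstrained minimizer and value. For a static operator, put $A_h=A+BK_hC_h$ and $Q_h=Q+C_h\T K_h\T MK_hC_h$. Each column of $U^\star$ then solves a deterministic regulator problem. Hence $V_\infty=\tr P$ and $U^\star(t)=K_ae^{(A_h+BK_a)t}$, where $K_a=-R^{-1}B\T P$ and $P$ is the stabilizing solution of the sLQR equation of \cite{sLQR},
\begin{equation}\label{E:ARE}
A_h\T P+PA_h-PBR^{-1}B\T P+Q_h=0 .
\end{equation}

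\section{Assistance: Gaps in Previous Results}\label{S:gaps}

We recall a standard way to modify an operator, and use it to show that fixed blending is unsafe. Remarks~\ref{R:learn} and~\ref{R:A} state the gaps that remain.

\subsection{Modifying an Operator}

An operator who sees $x$ and is familiar with the plant can form $dv=dx-(Ax+Bu_h)dt$. The next lemma is a form of the Youla parametrization \cite{Youla,SLS}.

\begin{lem}\label{L:youla}
Let $\mu$ be stabilizing with kernel $H$. Let $g$ be an exponentially decaying $m\times n$ kernel, locally of bounded variation. Then $u_h=\mu*x+g*dv$ is a stabilizing operator with kernel $H+E_g$, where
\[
E_g=\begin{bmatrix}0\\M^{1/2}g\end{bmatrix}+HB*g .
\]
If $g$ vanishes on $[0,T)$, this operator applies the same law as $\mu$ before time $T$.
\end{lem}

\begin{proof}
Let $dg$ be the Stieltjes measure of $g$, including its jump at zero. The law reads
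\[
u_h+gB*u_h=(\mu+dg-gA)*x .
\]
Solving this Volterra equation gives a locally finite measure, which equals $\mu$ on $[0,T)$ if $g$ vanishes there. The added signal $g*dv$ enters $u_h$ directly and enters the original loop through $B$. This gives the kernel $H+E_g$.
\end{proof}

\subsection{Fixed Blending}

The following is a version of the necessity argument in retrofit control \cite{Ishizaki,Sasahara}.

\begin{lem}\label{L:blend}
Let $(A,B)$ be stabilizable, and let $u_a=Fx+Gu_h$ with $\Psi(s):=F(s\I-A)^{-1}B+G\not\equiv0$. Then $C_T/T\to\infty$ for some finite-dimensional stabilizing operator.
\end{lem}

\begin{proof}
Choose $s>0$ outside the spectra of $A$ and $A+BF$, and a vector $p$, such that $\Psi(s)p\ne0$. Put $\xi=(s\I-A-BF)^{-1}B(\I+G)p$ and $q=F\xi+Gp$. Then $(s\I-A)\xi=B(p+q)$. Also $q\ne0$, since $q=0$ would give $\Psi(s)p=0$.

Take $K$ with $A+BK$ Hurwitz, and $g(t)=g_0e^{-t}$ with $\hat g(s)Bq=p-K\xi$. The operator $u_h=Kx+g*dv$ is stabilizing, and its kernels satisfy $\hat X(s)Bq=\xi$ and $\hat Y(s)Bq=p$. Thus $\I-B(F\hat X+G\hat Y)$ annihilates $Bq$ at $s$.

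If the assisted impulse responses $X_c,Y_c$ from $dw$ were square integrable, then $\I+B(F\hat X_c+G\hat Y_c)$ would invert that matrix at $s$. So they are not, and $C_T/T\to\infty$.
\end{proof}

\begin{rem}\label{R:learn}
Lemma~\ref{L:blend} applies to a converged sLQR gain, because $K_aB\neq0$. It says nothing about an assistant that keeps learning and withdraws when performance deteriorates. Problem~\ref{P:limit} requires a bound on all such assistants.
\end{rem}

\begin{rem}\label{R:A}
By \eqref{E:causal}, the law $u_a=U*dw$ is $\|\Theta_U\|_\infty^2$-safe, but reconstructing $w$ requires $A$. An error in $A$ feeds the state back through $U$. Without a known stability margin, a small error need not be a safe one. This is the main obstacle in Problem~\ref{P:learn}.
\end{rem}

\section{Assistance: New Analysis of the Limits}\label{S:limit}

Theorem~\ref{T:lower} addresses Remark~\ref{R:learn}. Its proof uses an operator who behaves normally until time $T$ and then responds strongly to what happened before $T$. By then, the assistant cannot undo its earlier actions.

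\begin{thm}\label{T:lower}
Fix the plant \eqref{E:plant} and $1\le\rho<\infty$. For every $\rho$-safe assistant and every stabilizing operator,
\[
\liminf_{T\to\infty}J_T/T\ \ge\ V_\rho(H).
\]
This remains true if \eqref{E:safe} is weakened to $C_T\le\rho C_T^0+\beta(T)$, for any finite function $\beta$ that does not depend on the operator.
\end{thm}

\begin{proof}
Fix a stabilizing $\mu$. Call $g:[0,\infty)\to\R^{m\times n}$ a \emph{test kernel} if it is continuously differentiable, has compact support, and $g(0)B$ is invertible. Since $B$ has full column rank, test kernels are dense in $L^2[0,\infty)$. Steps 1 and 2 show that, with $\mu$ in the loop,
\begin{equation}\label{E:echo}
\E\|E_g*dv\|_{[0,T]}^2\le\rho\,T\|E_g\|^2
\end{equation}
for every $T$ and every test kernel.

\emph{Step 1: the assistant cannot counteract a strong delayed response.} Fix $g$ and $T$. For $\Lambda\ge1$, consider the operator
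\begin{equation}\label{E:late}
u_h(t)=(\mu*x)(t)+\Lambda\,(g*dv)(t-T).
\end{equation}
By Lemma~\ref{L:youla}, it is stabilizing and has kernel $H+\Lambda E_g(\cdot-T)$. Let $v_\Lambda$ be the disturbance it faces under assistance. In Steps 1 and 2, $O(\cdot)$ refers to $\Lambda\to\infty$.

Safety at horizon $3T$ gives $C_{3T}=O(\Lambda^2)$. Since $Q$ and $M$ are positive definite, $\E\|u_h-\mu*x\|_{[0,3T]}^2=O(\Lambda^2)$. By \eqref{E:late},
\[
\E\|g*dv_\Lambda\|^2_{[0,2T]}=O(1).
\]
Write $v_\Lambda=w+Ba$ with $a(t)=\int_0^tu_a\,ds$. Then
\[
g(0)Ba+\dot gB*a=g*dv_\Lambda-g*dw .
\]
This is a Volterra equation of the second kind for $a$, so $\E\|v_\Lambda\|^2_{[0,2T]}=O(1)$. Because $H$ is locally of bounded variation, integration by parts yields
\begin{equation}\label{E:O1}
\E\|H*dv_\Lambda\|^2_{[0,2T]}=O(1).
\end{equation}

\emph{Step 2: safety at horizon $2T$.} The operator \eqref{E:late} applies the law $\mu$ before time $T$, so $v_\Lambda=v$ on $[0,T]$. Hence, for $t\le2T$,
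\[
\zeta(t)=(H*dv_\Lambda)(t)+\Lambda(E_g*dv)(t-T).
\]
Using \eqref{E:O1} and the triangle inequality,
\begin{align*}
\sqrt{C_{2T}}&\ge\Lambda\big(\E\|E_g*dv\|^2_{[0,T]}\big)^{1/2}-O(1),\\
\sqrt{C^0_{2T}}&\le\Lambda\sqrt T\,\|E_g\|+O(1).
\end{align*}
Insert these bounds in $C_{2T}\le\rho C^0_{2T}+\beta(2T)$, divide by $\Lambda^2$, and let $\Lambda\to\infty$. This proves \eqref{E:echo}.

\emph{Step 3: reduction to a time-invariant kernel.} From now on $\mu$ is in the loop. Project $u_a(t)$ orthogonally onto the space of Wiener integrals of deterministic functions. Since $u_a$ is adapted, the projection has the form $\int_0^tU_\tau(t-\tau)\,dw(\tau)$ with deterministic kernels $U_\tau$.

Projection commutes with deterministic linear maps. So the projections of $\zeta$ and $E_g*dv$ have kernels $H+H*BU_\tau$ and $E_g+E_g*BU_\tau$. Let $\J_r$ be $\J$ with both norms restricted to $[0,r]$. For $r<T$, projection and It\^o's isometry give
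\begin{gather*}
\int_0^{T-r}\J_r(H,U_\tau)\,d\tau\le J_T,\\
\int_0^{T-r}\|E_g+E_g*BU_\tau\|^2_{[0,r]}\,d\tau\le\rho\,T\|E_g\|^2 .
\end{gather*}
Take $r=\sqrt T$. Let $\bar U_T$ be the average of $U_\tau1_{[0,r]}$ over $\tau\in[0,T-r]$, which does not depend on $g$. By convexity,
\begin{gather*}
\J_r(H,\bar U_T)\le\frac{J_T}{T-r},\\
\|E_g+E_g*B\bar U_T\|^2_{[0,r]}\le\frac{\rho\,T}{T-r}\|E_g\|^2 .
\end{gather*}
We may assume that $\liminf J_T/T$ is finite. Along a sequence attaining it, $\bar U_T$ is bounded in $L^2$, so a subsequence has a weak limit $U$. Apply weak lower semicontinuity on each fixed interval, and then let the interval grow. We obtain $\J(H,U)\le\liminf J_T/T$ and, for every test kernel,
\begin{equation}\label{E:freq}
\int|N\hat g\,\Theta_U|^2d\omega\le\rho\int|N\hat g|^2d\omega,
\quad N=\begin{bmatrix}0\\M^{1/2}\end{bmatrix}+\hat HB .
\end{equation}

\emph{Step 4: $U$ is feasible.} The function $N$ is bounded. By density and Fatou's lemma, \eqref{E:freq} holds for all $g\in L^2[0,\infty)$. Both sides are invariant under time shifts, so in the same way it holds for all $g\in L^2(\R)$.

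Take $g=ef$, with a fixed nonzero $e\in\R^m$ and any real row function $f\in L^2(\R)$. Then
\[
\int|Ne|^2\,\hat f\,(\rho\I-\Theta_U\Theta_U^*)\,\hat f^*\,d\omega\ge0 .
\]
The function $Ne$ is analytic near the imaginary axis and has a nonzero limit at infinity, so it is nonzero almost everywhere. The values of $\hat f$ for $\omega>0$ are arbitrary, and the integrand is even. Hence $\Theta_U\Theta_U^*\preceq\rho\I$ almost everywhere, and $\J(H,U)\ge V_\rho(H)$.
\end{proof}

By uniqueness of the minimizer, $V_\rho=V_\infty$ if and only if
\begin{equation}\label{E:rhostar}
\rho\ge\rho^\star:=\|\Theta_{U^\star}\|^2_\infty .
\end{equation}
An assistant that reaches the unconstrained optimum for even one operator therefore fails to be $\rho$-safe for every $\rho$ below that operator's $\rho^\star$.

The next theorem describes the other end of the trade-off. Let $\Pi=B(B\T B)^{-1}B\T$ be the projection onto the actuated directions.

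\begin{thm}\label{T:form}
Let the operator be stabilizing, and let $R=\lambda B\T B$ for some $\lambda>0$, which is automatic if $m=1$.
\begin{enumerate}
\item[A.] The minimizer at $\rho=1$ is $U^\star\Pi$, and $V_1<\|H\|^2$. For a static operator,
\begin{equation}\label{E:V1}
V_1=\tr(P\Pi)+\tr\big(P_h(\I-\Pi)\big),
\end{equation}
where $P$ solves \eqref{E:ARE} and $A_h\T P_h+P_hA_h+Q_h=0$.
\item[B.] For all $\rho\ge1$, $V_1-V_\rho\le\|H\|^2\sqrt{\rho-1}$. If $V_1>V_\infty$, there is $c>0$ such that $V_1-V_\rho\ge c\sqrt{\rho-1}$ for $1\le\rho\le2$.
\end{enumerate}
\end{thm}

\begin{proof}
Rotate the state and change input coordinates so that $B=[\I\ \ 0]\T$ and $R=\lambda\I$. Split the columns accordingly as $H=[H_1\ H_2]$ and $U=[U_1\ U_2]$, and put $S=\I+\hat U_1$. Then $\J=\J^{(1)}(U_1)+\J^{(2)}(U_2)$, where
\[
\J^{(i)}(U_i)=\|H_i+H_1*U_i\|^2+\lambda\|U_i\|^2 .
\]
Also $\Theta_U=\left[\begin{smallmatrix}S&\hat U_2\\0&\I\end{smallmatrix}\right]$. For $\rho>1$, a Schur complement in $\rho\I-\Theta_U\Theta_U^*$ turns the constraint into
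\begin{equation}\label{E:ellipse}
\frac{SS^*}{\rho}+\frac{\hat U_2\hat U_2^*}{\rho-1}\preceq\I .
\end{equation}
For $\rho=1$, the constraint is $U_2=0$ and $SS^*\preceq\I$.

We next derive Kalman's return difference identity \cite{Kalman} in this setting. Let $\Phi=\lambda\I+\hat H_1^*\hat H_1$, and let $S_\star$ correspond to $U_1^\star$. Optimality says that $\Phi S_\star-\lambda\I\in L^2$ is the transform of a function supported on $t\le0$. The same support property then holds for
\[
S_\star^*\Phi S_\star-\lambda\I=S_\star^*(\Phi S_\star-\lambda\I)+\lambda(S_\star-\I)^*,
\]
which lies in $L^1+L^2$. This matrix is Hermitian, so its inverse transform is also supported on $t\ge0$ and must vanish. Thus $S_\star^*\Phi S_\star=\lambda\I$.

The identity $(i\omega\I-A)\hat X-B\hat Y=\I$ shows that the least singular value of $\hat H(i\omega)$ is at least $c/(1+|\omega|)$. Consequently
\begin{equation}\label{E:room}
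S_\star S_\star^*\preceq\Big(1-\frac{c}{1+\omega^2}\Big)\I .
\end{equation}
So $[U_1^\star\ 0]=U^\star\Pi$ is feasible at $\rho=1$, and hence optimal there. By \eqref{E:room} it is nonzero, which gives $V_1<\|H\|^2$. Adding the costs of its columns gives \eqref{E:V1}.

For part B, \eqref{E:ellipse} implies $\|\hat U_2\|_\infty\le\sqrt{\rho-1}$. Since $U_1^\star$ minimizes $\J^{(1)}$, the minimizer at level $\rho$ satisfies
\begin{align*}
V_1-V_\rho&\le\J^{(2)}(0)-\J^{(2)}(U_2)\\
&\le2\|H_1\|\|H_2\|\sqrt{\rho-1}\le\|H\|^2\sqrt{\rho-1}.
\end{align*}
If $V_1>V_\infty$, then $\J^{(2)}$ has a smooth, compactly supported descent direction $Z$ at $0$. Its transform is $O(1/(1+|\omega|))$. By \eqref{E:room}, for a small fixed $\delta>0$ the pair $(U_1^\star,\delta\sqrt{\rho-1}\,Z)$ satisfies \eqref{E:ellipse}. For $\rho\le2$ it lowers the cost by at least $c\sqrt{\rho-1}$.
\end{proof}

The class of protected operators cannot be enlarged to all nonlinear laws. For this statement, Definition~\ref{D:assist} is applied to the larger class.

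\begin{thm}\label{T:nonlin}
Let $\mu$ be stabilizing and $\rho<\infty$. Suppose that \eqref{E:safe} holds for every causal, possibly nonlinear, operator that follows $\mu$ except on one time interval of unit length. Then, with $\mu$ in the loop, $\liminf C_T/T\ge\|H\|^2$, the unassisted cost.
\end{thm}

\begin{proof}
Fix $\epsilon>0$, and consider the event $\|\zeta\|^2_{[0,T]}\le T(\|H\|^2-\epsilon)$. Let $p_T$ and $p_T^0$ be its probabilities with and without assistance. The unassisted $\zeta$ is Gaussian with exponentially decaying covariance, so $p_T^0\to0$.

Modify $\mu$ so that, on this event, it holds $u_h=\Lambda e$ during $(T,T+1]$, where $e\T Me=1$. For this operator $C_{T+1}\ge\Lambda^2p_T$, while $C^0_{T+1}\le c\Lambda^2p_T^0+O(1)$ as $\Lambda\to\infty$. The constant $c$ does not depend on $T$. Therefore $p_T\le c\rho\,p^0_T\to0$. With $\mu$ in the loop, $C_T\ge T(\|H\|^2-\epsilon)(1-p_T)$, and $\epsilon$ was arbitrary.
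\end{proof}

\section{Safe Shared Linear Quadratic Regulator}\label{S:alg}

We now solve Problem~\ref{P:learn}. The assistant alternates between watching the operator and assisting. While assisting, it filters an estimate of $w$ through a kernel designed from \eqref{E:V}.

To address Remark~\ref{R:A}, it monitors the Fourier transform of the measured state. By \eqref{E:causal}, a signal with a uniformly small transform has a small effect on every time-invariant loop, relative to the $L^2$ norm of that loop's kernel. The same norm determines the unassisted cost \eqref{E:base}, so no stability margin is needed.

For $k\ge6$, put $t_k=2^k$ and $\ell_k=t_k/k$. Epoch $k$ is $[t_k,t_{k+1})$. Its watching and feeding intervals are
\[
\mathcal W_k=[t_k-\ell_k,\,t_k],\qquad \mathcal I_k=[t_k,\,t_{k+1}-3\ell_{k+1}].
\]
The design constants are
\begin{gather*}
\gamma_k=\sqrt\rho-\frac{\sqrt\rho-1}{k},\qquad \eta_k=\gamma_{k+1}-\gamma_k,\\
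\theta_k=\frac{\eta_k\,t_k}{(1+\sqrt\rho)\sqrt n\,k^2}.
\end{gather*}
From the data on $\mathcal W_k$, define
\begin{subequations}\label{E:est}
\begin{align}
\Gamma_k&=\int_{\mathcal W_k}xx\T dt,\\
A_k&=\Big(\int_{\mathcal W_k}(dx-Bu_h\,dt)\,x\T\Big)\Gamma_k^{-1}.
\end{align}
The estimated noise is $dw_k=dx-(A_kx+B(u_h+u_a))dt$. Let $\tau_i=t_k-\ell_k+i/k$ and $N_k=t_k-k^2$. The estimate $H_k$ vanishes outside $[0,k)$. On the cell $[j/k,(j+1)/k)$, for $0\le j<k^2$, it equals
\begin{equation}\label{E:Hk}
\frac{k}{N_k}\sum_{i=0}^{N_k-1}\zeta(\tau_{i+j+1})\big(w_k(\tau_{i+1})-w_k(\tau_i)\big)\T .
\end{equation}
\end{subequations}

\begin{algorithm}[H]
\caption{Learning a $\rho$-Safe Intervention Policy}\label{A:main}
\small
\begin{algorithmic}[1]
\State Apply $u_a=0$ until time $t_6$.
\For{$k=6,7,\dots$}
\If{$\Gamma_k\succeq(t_k/k^2)\I$ and $\tr\Gamma_k\le t_k$}\label{A:test}
\State Compute $A_k$ and $H_k$ from \eqref{E:est}.
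\State Let $U_k$ minimize $\J(H_k,U)$ over kernels supported on $[0,k]$ with $\|U\|\le k$ and $\|\Theta_U\|_\infty\le\gamma_k$.\label{A:opt}
\State Let $\sigma_k$ be the first $t\in\mathcal I_k$ at which $\sup_\omega\big|\int_{t_k}^te^{-i\omega s}x(s)\,ds\big|\ge\theta_k$, or the end of $\mathcal I_k$ if there is none.\label{A:mon}
\State During epoch $k$, apply $u_a(t)=\int_{t_k}^{\min(t,\sigma_k)}U_k(t-s)\,dw_k(s)$.
\Else
\State Apply $u_a=0$ during epoch $k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If $A$ is known, we set $A_k=A$, omit the test in line~\ref{A:test}, and let $\sigma_k$ be the end of $\mathcal I_k$.

By strong convexity, $U_k$ depends continuously on $H_k$, so it is $\mathcal F_{t_k}$-measurable. Before and after the stopping time $\sigma_k$, the loop is a linear Volterra system, and so it is well posed. Since $k\le\ell_{k+1}$, the input vanishes on $[t_{k+1}-2\ell_{k+1},t_{k+1}]$. In particular, $u_a=0$ on every watching interval.

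\begin{thm}\label{T:upper}
Let $\rho>1$, or let $\rho\ge1$ if $A$ is known. Algorithm~\ref{A:main} has the following properties.
\begin{enumerate}
\item[A.] For every $A$, every operator, stabilizing or not, and every $T$, we have $C_T\le\rho\,C_T^0$.
\item[B.] For every $A$ and every stabilizing operator, $J_T/T\to V_\rho(H)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part A]
Let $\Delta_k=A-A_k$. In an epoch that fails the test, set $\Delta_k=0$, $U_k=0$ and $\sigma_k=t_k$. When the test passes, $\Delta_k=-(\int_{\mathcal W_k}dw\,x\T)\Gamma_k^{-1}$. Stop this martingale when the integral of $|x|^2$ reaches $t_k$, which does not change it if the test passes. The stopped martingale has second moment at most $nt_k$. Hence, for every plant and operator,
\begin{equation}\label{E:Delta}
\E|\Delta_k|^2\le nk^4/t_k .
\end{equation}
On $[t_k,\sigma_k]$ we have $dw_k=dw+\varepsilon_k\,dt$, where $\varepsilon_k=\Delta_kx1_{[t_k,\sigma_k]}$. The quantity monitored in line~\ref{A:mon} is continuous in $t$, so $\|\hat\varepsilon_k\|_\infty\le|\Delta_k|\theta_k$. Therefore
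\begin{equation}\label{E:eps}
(1+\sqrt\rho)^2\,\E\|\hat\varepsilon_k\|_\infty^2\le\eta_k^2\,t_k .
\end{equation}
If $A$ is known, then $\varepsilon_k=0$ and \eqref{E:eps} is trivial. In both cases, $\|U_k\|\le k$ and \eqref{E:eps} show that the expected energy of $u_a$ in epoch $k$ is $O(k^2t_k)$.

Fix $T$. Let $h(\tau)=\|H\|^2_{[0,T-\tau]}$, with $h(\tau)=0$ for $\tau>T$, and let $b_k=\int_0^{t_k}h$. Since $h$ is nonincreasing, $t_kh(t_k)\le b_k$. Let $\zeta_k=H*(1_{[0,t_k]}dv)$ be the response to the disturbance faced before $t_k$. Its whole path is $\mathcal F_{t_k}$-measurable. We prove by induction that
\begin{equation}\label{E:ind}
\E\|\zeta_k\|^2_{[0,T]}\le\gamma_k^2\,b_k .
\end{equation}
This holds for $k=6$, because $v=w$ before $t_6$ and $\gamma_6\ge1$.

By the stochastic Fubini theorem, $\zeta_{k+1}=\zeta_k+Z_k+D_k$, where
\begin{align*}
Z_k(t)&=\int_{t_k}^{t_{k+1}}\big(H+1_{\{\tau\le\sigma_k\}}H*BU_k\big)(t-\tau)\,dw(\tau),\\
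D_k&=H*BU_k*\varepsilon_k .
\end{align*}
The integrand of $Z_k$ is predictable, so $Z_k$ is orthogonal to $\zeta_k$. It\^o's isometry, \eqref{E:causal} and $\gamma_k\ge1$ give
\[
\E\|Z_k\|^2_{[0,T]}\le\gamma_k^2(b_{k+1}-b_k).
\]
The signal $\varepsilon_k$ vanishes before $t_k$, and $\|B\hat U_k\|_\infty\le1+\sqrt\rho$. So \eqref{E:causal} and \eqref{E:eps} give
\[
\E\|D_k\|^2_{[0,T]}\le\eta_k^2\,t_kh(t_k)\le\eta_k^2\,b_k .
\]
Combining these bounds,
\[
\big(\E\|\zeta_{k+1}\|^2_{[0,T]}\big)^{1/2}\le\gamma_k\sqrt{b_{k+1}}+\eta_k\sqrt{b_k}\le\gamma_{k+1}\sqrt{b_{k+1}} .
\]
This proves \eqref{E:ind}. Once $t_k\ge T$, we have $\zeta_k=\zeta$ on $[0,T]$ and $b_k=C_T^0$. Since $\gamma_k^2\le\rho$, part A follows.
\end{proof}

\begin{rem}
This proof does not use the accuracy of $H_k$, and it applies to any linear combination of $x$ and $u_h$ in place of $\zeta$. Safety therefore holds for every positive semidefinite quadratic cost in $(x,u_h)$, including one that the operator has not disclosed.
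\end{rem}

Part B requires the monitor to trigger rarely for a stabilizing operator.

\begin{lem}\label{L:gauss}
Let $f$ be a centered Gaussian process in $L^2([0,L];\R^n)$ with $L\ge1$. Suppose its covariance operator has norm at most $\kappa$ and $\E\|f\|^2\le\kappa L$. Then
\[
\E\sup_{t\le L,\ \omega\in\R}\Big|\int_0^te^{-i\omega s}f(s)\,ds\Big|\le c\,L^{5/6},
\]
where $c$ depends only on $\kappa$ and $n$.
\end{lem}

\begin{proof}
It suffices to treat $n=1$. Fix $t$, and let $\varphi(\omega)$ be the integral. Then $|\varphi|^2$ is the transform of an autocorrelation supported on $[-L,L]$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\sup_\omega|\varphi|^4\le\frac L\pi\int|\varphi|^4d\omega .
\]
Gaussianity gives $\E|\varphi|^4\le3(\E|\varphi|^2)^2\le3\kappa L\,\E|\varphi|^2$. Also $\int\E|\varphi|^2d\omega\le2\pi\kappa L$. Hence $\E\sup_\omega|\varphi|^4\le6\kappa^2L^3$.

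Over $\lceil L^{1/3}\rceil$ equally spaced values of $t$, the expected maximum is thus $O((L^{1/3}L^3)^{1/4})=O(L^{5/6})$. Between grid points, the integral changes by at most $L^{1/3}\|f\|$, whose mean is also $O(L^{5/6})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}, part B]
Constants may now depend on the plant and the operator. A sequence of events holds \emph{with high probability} if its failure probability is $O(2^{-ck})$ for some $c>0$. Let $x^0=X*dw$ and $\zeta^0=H*dw$ be the unassisted signals.

The input vanishes on $[t_k-2\ell_k,t_k]$, and its expected energy before $t_k$ is $O(k^2t_k)$. So the effect of earlier epochs on $\zeta$ after time $t_k-\ell_k$ has mean square $O(k^2t_ke^{-c\ell_k})$, in both the supremum norm and the $L^2$ norm. This is smaller than every power of $1/t_k$, and we omit it in Steps 1 and 3.

\emph{Step 1: the estimates converge.} The signals $x^0$ and $\zeta^0$ are Gaussian with exponentially decaying covariances. By the Gaussian fourth-moment formula, $\Gamma_k/\ell_k$ has variance $O(1/\ell_k)$. Its mean tends to $\int_0^\infty XX\T dt$, which is positive definite because $X(0)=\I$. Thus the test passes with high probability. By \eqref{E:Delta}, also $|\Delta_k|\le t_k^{-1/4}$ with high probability.

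With $w$ in place of $w_k$, the mean of \eqref{E:Hk} is the average of $H$ over the cell. The same formula bounds its variance by $O(k^2/N_k)$. Replacing $w$ by $w_k$ changes \eqref{E:Hk} by at most $|\Delta_k|$ times a variable of bounded mean. There are $k^2$ cells, and the cell averages converge to $H$ in $L^2$. Hence there is a deterministic sequence $\delta_k\to0$ such that $\|H_k-H\|\le\delta_k$ with high probability.

\emph{Step 2: the designs become optimal.} Let $U^\rho$ attain $V_\rho(H)$, and put
\[
U'_k(s)=(1-1/k)\max(1-s/k,0)\,U^\rho(s).
\]
Multiplication by the triangular window averages $\Theta_{U^\rho}$ over frequency against the Fej\'er kernel, which is a probability density. Thus
\[
\|\Theta_{U_k'}\|_\infty\le1/k+(1-1/k)\sqrt\rho=\gamma_k .
\]
So $U_k'$ is feasible in line~\ref{A:opt} for large $k$, and $U_k'\to U^\rho$ in $L^2$. Every feasible $U$ satisfies
\[
\big|\J(H_k,U)^{1/2}-\J(H,U)^{1/2}\big|\le\sqrt\rho\,\|H_k-H\| .
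\]
It follows that $\J(H,U_k)\le V_\rho(H)+o(1)$ with high probability. In all cases $\J(H,U_k)=O(k^2)$, so
\begin{equation}\label{E:mean}
\E\,\J(H,U_k)\le V_\rho(H)+o(1).
\end{equation}

\emph{Step 3: the monitor rarely triggers.} This step is needed only if $A$ is unknown. On $[t_k,\sigma_k]$, write $x=x^0+x'+x''$, where
\[
x'=X*BU_k*(1_{\mathcal I_k}dw),\qquad x''=X*BU_k*\varepsilon_k .
\]
Lemma~\ref{L:gauss} applies on epoch $k$ to $x^0$, and to $x'$ conditionally on $\mathcal F_{t_k}$. Its constant is independent of $k$, since $X\in L^1\cap L^2$ and $\|B\hat U_k\|_\infty\le1+\sqrt\rho$. By Markov's inequality, with high probability these two terms contribute at most $t_k^{7/8}$ to the monitored quantity, and their $L^2$ norms on the epoch are at most $t_k^{5/8}$.

For the remaining term,
\[
\|x''\|_{[t_k,\sigma_k]}\le c\,|\Delta_k|\,\|x^0+x'+x''\|_{[t_k,\sigma_k]} .
\]
On the events just described, and with $|\Delta_k|\le t_k^{-1/4}$, this gives $\|x''\|_{[t_k,\sigma_k]}=O(t_k^{3/8})$. By Cauchy--Schwarz, $x''$ contributes $O(t_k^{7/8})$. The threshold $\theta_k$ is of order $t_k/k^4$, which is eventually larger. So $\sigma_k$ is the end of $\mathcal I_k$ with high probability.

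\emph{Step 4: the total cost.} Let $U_{(\tau)}=U_k$ for $\tau\in[t_k,\sigma_k]$, and $U_{(\tau)}=0$ at all other times. Split $(\zeta,R^{1/2}u_a)$ into its stochastic integral against $dw$ and the responses to the signals $\varepsilon_k$.

By It\^o's isometry, the first part has expected energy on $[0,T]$ at most
\[
\E\int_0^T\J(H,U_{(\tau)})\,d\tau\le T\,V_\rho(H)+o(T).
\]
Here we used \eqref{E:mean}, Step 3, and the fact that the intervals $\mathcal I_k$ cover all but $o(T)$ of $[0,T]$. By \eqref{E:causal} and \eqref{E:eps}, the square root of the expected energy of the second part is at most
\[
\sum_{t_k\le T}c\,k\,\eta_k\sqrt{t_k}=o(\sqrt T).
\]
Hence $\limsup J_T/T\le V_\rho(H)$. Part A and Theorem~\ref{T:lower} give the reverse inequality for the lower limit.
\end{proof}

\section{Car-following Example}\label{S:ex}

We evaluate the limit for the example of \cite{sLQR}, with unit noise added to each state. The states are the errors in the leader's speed, the spacing and the follower's speed, and
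\[
A=\begin{bmatrix}-1&0&0\\1&0&-1\\0&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
The driver applies $u_h=x_2-x_3$, and the weights are $Q=5\I$, $M=1$ and $R=10$. The diagonal of $P_h$ is $(7.75,\,8,\,3)$, and that of $P$ is approximately $(7.015,\,7.649,\,2.649)$. Using \eqref{E:V1},
\[
\|H\|^2=18.75,\qquad V_1\approx18.40,\qquad V_\infty\approx17.31 .
\]
The sLQR saves about $7.7\%$ of the unassisted cost. A harmless assistant can save about $1.9\%$ and no more, however long it learns.

Let $a=\sqrt{1.6}$, and let $b\approx0.2273$ be the first entry of $K_a$. The last row of $\Theta_{U^\star}$ is
\[
\begin{bmatrix}\dfrac{bs+b+a-1}{(s+1)(s+a)}&\dfrac{a-1}{s+a}&\dfrac{s+1}{s+a}\end{bmatrix}.
\]
The optimal harmless kernel keeps only the last entry. It attenuates the force disturbance on the follower and does not react to the leader.

For the full row, \eqref{E:ellipse} first holds at all frequencies when it holds at $\omega=0$, where it reads $1/\rho+0.3125/(\rho-1)\le1.6$ up to rounding. This gives $\rho^\star\approx1.361$. By \eqref{E:rhostar}, any assistant that obtains the full saving for this driver raises the cost of some stabilizing driver by more than $36\%$ at some horizon.

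\section{Conclusion}\label{S:con}

For stabilizing linear time-invariant operators, the best long-run cost compatible with harm at most $\rho$ is $V_\rho(H)$. For $\rho>1$, one assistant attains it for all of them without knowing the state matrix.

The lower bound uses operators who may see the whole state and have arbitrarily large gain and delay. Prior bounds on the operator, or a known observation matrix, may permit more help. We do not give a convergence rate, and the case $\rho=1$ with unknown $A$ remains open.

\end{document}
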